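\documentclass[journal]{IEEEtran}
\usepackage[comma,numbers,square,sort&compress]{natbib}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{remark}{\textbf{Remark}}
\newtheorem{definition}{\textbf{Definition}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\cyc}{\mathrm{cyc}}
\newcommand{\vio}{\mathrm{vio}}
\newcommand{\D}{\mathcal{D}}

\begin{document}

\title{\LARGE \bf Sparsest Structurally Controllable Subnetworks:\\ Approximability, Planarity and Cycle Length}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A basic task in network design is to select, from a given set of links, as few as possible that make the network structurally controllable. This is the link insertion problem with identical costs and no preinstalled links, which is known to be NP-hard and $2$-approximable. This paper asks how its approximability depends on the geometry of the candidate network. We prove that: i) if every directed cycle other than a self-loop has length at least $g$, then the ratio $1+1/g$ is attainable in polynomial time, so $3/2$ is always attainable; ii) every fixed ratio below $9/8$ is NP-hard to attain, even for planar networks with one input, no self-loops and no antiparallel links; iii) for every $\varepsilon>0$ and every sufficiently large $g$, the ratio $1+(1-\varepsilon)/g$ is NP-hard to attain on the networks in i). Hence, unless $P=NP$, the optimal ratio is $1+(1-o(1))/g$ as $g\to\infty$, and planar networks admit no polynomial time approximation scheme. Both lower bounds use one construction, in which a block of states falls apart into short cycles exactly when a signed sum of binary choices is zero.
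\end{abstract}

\section{Introduction}
In multi-agent systems and communication networks, physical constraints determine which links can be established, and the designer decides which of them to operate. Structural controllability \cite{Lin} is a natural requirement on this decision, because it depends only on the links that are present. Zhang and Zhou \cite{ZZ} formulated the problem of choosing a cheapest set of links that meets this requirement. They proved by a reduction from the Hamiltonian path problem that it is NP-hard when all links have the same cost. They also gave a $2$-approximation algorithm, together with unit cost examples on which the ratio of that algorithm tends to $2$.

We study the setting of these results: all costs are equal and no link is installed in advance. A network with $n$ states then needs between $n$ and $2n$ links. It needs exactly $n$ if the candidate network is acyclic, so all the difficulty comes from cycles. This suggests two questions: 1) how much easier does the problem become when the candidate network has no short cycles? 2) does it become easier when the candidate network is planar, as many spatially distributed systems are?

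Several neighboring problems are understood. If every link is a candidate, the fewest links that must be added to a given network can be found in polynomial time \cite{ZZconf}, \cite{Chen}. Our problem amounts to minimizing $n$ plus the number of cycles in a cover of the states by stems and cycles. The least number of cycles in a cycle cover cannot be approximated within any constant factor unless $P=NP$ \cite{SG}, but a lower bound for our objective needs a gap that is linear in $n$. Results on the traveling salesman problem with distances one and two \cite{PY}, \cite{KS} are closer, since a cover with few cycles yields a short tour. Their constants are small ($207/206$ for the asymmetric problem in \cite{KS}), and they do not concern planar digraphs. It is also hard to collect many distinct labels along a path of an acyclic digraph \cite{CNV}, and to maximize a submodular function over bipartite perfect matchings \cite{CRSVZ}. To the best of our knowledge, neither of the two questions above has been addressed.

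In this paper we prove three results. i) If all cycles other than self-loops have length at least $g$, an elementary algorithm attains the ratio $1+1/g$. In particular, the factor $2$ drops to $3/2$ for every candidate network. ii) No fixed ratio below $9/8$ is attainable unless $P=NP$, even on planar single-input networks without self-loops or antiparallel links. iii) For every $\varepsilon>0$ and all large $g$, it is NP-hard to tell whether a network with no cycle shorter than $g$ needs only $n$ links or at least $n+(1-\varepsilon)n/g$ links. Such a network never needs more than $n+n/g$ links. Thus iii) shows that the two ends of the possible range are hard to separate, and that i) is optimal to first order in $1/g$. We do not determine the optimal ratio for any fixed $g$.

Section II formulates the problem. Section III gives the algorithm. Sections IV and V prove the lower bounds for planar networks and for networks without short cycles, respectively. Section VI concludes the paper.

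\section{Preliminaries and Problem Formulation}

\subsection{Concepts in Graph Theory}
Paths and cycles are directed and have no repeated vertices. A self-loop is a cycle of length $1$, and a pair of antiparallel links is a cycle of length $2$. A digraph is planar if its underlying undirected graph is planar. We say \emph{link} for an edge of a control network and \emph{arc} for an edge of an auxiliary digraph.

\subsection{Structural Controllability}
Consider the system
\begin{equation}\label{plant}
x(t+1)=Ax(t)+Bu(t),
\end{equation}
with state vertices $\mathcal{X}$, $|\mathcal{X}|=n$, and input vertices $\mathcal{U}$. A link set $F\subseteq(\mathcal{X}\cup\mathcal{U})\times\mathcal{X}$ specifies the entries of $A$ and $B$ that may be nonzero: $(x_j,x_i)$ stands for $A_{ij}$ and $(u_j,x_i)$ for $B_{ij}$. We call $F$ \emph{controllable} if some values of these entries make (\ref{plant}) controllable.

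A \emph{cover} is a link set in which exactly one link enters each state and at most one link leaves each vertex. Equivalently, it is a matching of the system bipartite graph in which every state is right-matched. A cover $M$ has $n$ links and consists of vertex-disjoint cycles and stems, a stem being a path that starts at an input. Let $\cyc(M)$ be the number of its cycles.

\begin{lemma}[\cite{Lin}; see Lemma 1 of \cite{ZZ}]\label{lin}
A link set $F$ is controllable if and only if it contains a cover and every state is reachable from an input along links of $F$.
\end{lemma}

\subsection{Problem Statement}
A \emph{candidate network} is a digraph $\D=(\mathcal{X}\cup\mathcal{U},\mathcal{E})$ whose link set $\mathcal{E}$ is controllable.

{\bf Problem 1.} (Sparsest controllable subnetwork) Given a candidate network $\D$, find a controllable set $F\subseteq\mathcal{E}$ with the fewest links.

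Denote the optimal value by $\opt(\D)$. Problem 1 is the problem $\mathcal{P}^0_{ins}$ of \cite{ZZ} with $c(e)=1$ for all $e$. For $g\ge2$, let $\mathfrak{N}_g$ be the class of candidate networks in which every cycle other than a self-loop has length at least $g$. Thus $\mathfrak{N}_2$ contains all candidate networks, and $\mathfrak{N}_3$ consists of those without antiparallel links. Let $\rho(g)$ be the infimum of the approximation ratios that polynomial time algorithms attain for Problem 1 on $\mathfrak{N}_g$.

\section{An Approximation Algorithm}
The algorithm of \cite{ZZ} starts from a spanning forest. With identical costs it is better to start from a cover and then connect its cycles, as in the cycle cover heuristics for the traveling salesman problem \cite{PY}. See Algorithm \ref{alg}.

\begin{algorithm}
\caption{: Approximation algorithm for Problem 1}\label{alg}
{\small
\begin{algorithmic}[1]
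\REQUIRE A candidate network $\D=(\mathcal{X}\cup\mathcal{U},\mathcal{E})$
\STATE Find a cover $M\subseteq\mathcal{E}$ with the fewest self-loops, by minimum cost bipartite matching, and let $F\leftarrow M$;
\STATE While some state is not reachable from $\mathcal{U}$ in $F$, add to $F$ a link of $\mathcal{E}$ from a reachable vertex to an unreachable one;
\STATE Return $F$.
\end{algorithmic}}
\end{algorithm}

\begin{theorem}\label{upper}
Algorithm \ref{alg} runs in polynomial time. For $\D\in\mathfrak{N}_g$ it returns a controllable set with at most $\opt(\D)+n/g\le(1+1/g)\,\opt(\D)$ links.
\end{theorem}

The proof uses the following count of the links in a spanning family of cacti, which is implicit in the proof of Theorem 1 of \cite{ZZ}.

\begin{lemma}\label{count}
Step 2 of Algorithm \ref{alg} extends any cover $M\subseteq\mathcal{E}$ to a controllable set with $n+\cyc(M)$ links. Moreover,
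\begin{equation}\label{formula}
\opt(\D)=n+\min\{\cyc(M): M\subseteq\mathcal{E}\text{ is a cover}\}.
\end{equation}
\end{lemma}

{\bf Proof:} Throughout Step 2, the reachable vertices are the inputs, the vertices of the stems of $M$, and the vertices of some cycles of $M$. Since $\mathcal{E}$ is controllable, the required link exists as long as a cycle is unreachable. Each added link makes exactly one more cycle reachable. By Lemma \ref{lin} the result is controllable, which proves the first claim and ``$\le$'' in (\ref{formula}).

Conversely, a controllable set $F$ contains a cover $M$. Each cycle of $M$ is entered from outside by a link of $F$. These links are not in $M$, and they are distinct for distinct cycles. Hence $|F|\ge n+\cyc(M)$. $\hfill\blacksquare$

{\bf Proof of Theorem \ref{upper}:} Step 1 is one matching computation and Step 2 is a graph search. Suppose that the cover $M$ of Step 1 has $\ell$ self-loops. Every cover has at least $\ell$ cycles, so $\opt(\D)\ge n+\ell$. The other cycles of $M$ number at most $n/g$. Hence $|F|\le n+\ell+n/g\le\opt(\D)+n/g$. $\hfill\blacksquare$

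\section{Hardness for Planar Networks}
In this section we show that a constant loss is unavoidable, and that the same lower bound holds in the plane.

\begin{theorem}\label{planar}
Fix $0<\varepsilon<1/16$, and consider candidate networks with one input, one input link and no cycle of length $1$ or $2$.
\begin{itemize}
\item[i).] It is NP-hard to distinguish $\opt(\D)=n$ from $\opt(\D)\ge(9/8-\varepsilon)n$.
\item[ii).] For planar networks of this kind, it is NP-hard to distinguish $\opt(\D)\le(1+\varepsilon)n$ from $\opt(\D)\ge(9/8-\varepsilon)n$.
\end{itemize}
\end{theorem}

Before the proof, we introduce an intermediate problem and translate it into networks. The same translation is used in Section V.

\begin{definition}\label{program}
(Path program) A \emph{path program} $\Pi$ of arity $L$ consists of a set of $m\ge1$ \emph{constraints} and an acyclic digraph $H$, without parallel arcs, in which every vertex lies on a path between two given vertices $s\ne t$. Some arcs of $H$ are \emph{ports}. Each port belongs to one constraint and has a sign $+1$ or $-1$. Each constraint has at least $1$ and at most $L$ ports. An $s$-$t$ path $P$ \emph{violates} a constraint if the signs of its ports on $P$ sum to zero, which includes the case that $P$ has none of them. Let $\vio(\Pi)$ be the least fraction of constraints violated by an $s$-$t$ path.
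\end{definition}

Given a path program $\Pi$ of arity $L\ge3$ and a prime $N>L$, construct a network $\D(\Pi,N)$ as follows.

\emph{Frame.} For each vertex $h\ne s$ of $H$ create a state $a_h$. For each $h\ne t$ create a path $Q_h$ of $L$ states, with first state $d_h$ and last state $b_h$. Add the \emph{idle links} $(b_h,a_h)$ for $h\ne s,t$, and the \emph{switch links} $(a_h,d_{h'})$ for all $h\neq s$ and $h'\neq t$. Add one input $u$ and the link $(u,d_s)$.

\emph{Blocks.} For each constraint create a \emph{block} of $LN$ states $v_{i,j}$, where $i\in\mathbb{Z}_L$ and $0\le j<N$. Add the \emph{ring links} $(v_{i,j},v_{i+1,j})$, which form $N$ disjoint cycles of length $L$, called rings. Give the ports of the constraint distinct indices in $\mathbb{Z}_L$.

\emph{Wires.} Each arc $(h,h')$ of $H$ receives a set of links, called its \emph{wire}. If the arc is not a port, its wire is the single link $(b_h,a_{h'})$. Otherwise let $i$ be its index. List $0,\dots,N-1$ as $j_1,\dots,j_N$, in increasing order if the sign is $+1$ and in decreasing order if it is $-1$. The wire then consists of the links
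\[
(b_h,v_{i+1,j_1}),\quad (v_{i,j_k},v_{i+1,j_{k+1}}),\quad (v_{i,j_N},a_{h'}),
\]
where $1\le k<N$ and the states $v$ lie in the block of the port's constraint.

The network has $n=mLN+r$ states. The number $r=(L+1)(|V(H)|-1)$ of frame states does not depend on $N$. A block generalizes the two-way path of the textbook reduction to the directed Hamiltonian path problem, which is a chain of rings of length $2$.

\begin{lemma}\label{network}
$\D(\Pi,N)$ is a candidate network with no cycle shorter than $L$. Furthermore:
\begin{itemize}
\item[i).] every cover has at least $\vio(\Pi)\,m(N-L)$ cycles that lie inside blocks;
\item[ii).] if $\vio(\Pi)=0$, some stem contains all states and ends at a state $a_h$.
\end{itemize}
\end{lemma}

{\bf Proof:} \emph{Cycle lengths.} A link inside a block increases the first index by one, so a cycle inside a block has length divisible by $L$. No link joins two blocks. Any other cycle therefore meets the frame, and then it traverses a whole path $Q_h$.

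\emph{Covers and $s$-$t$ paths.} Let $Y$ consist of the block states and the states $a_h$, and let $Z$ consist of the block states and the states $b_h$. Every link entering $Y$ starts in $Z$, and $|Y|=|Z|$. Hence every cover $M$ matches $Z$ perfectly onto $Y$.

Consider a port $(h,h')$ with index $i$. The links that leave a state $v_{i,j}$ or enter a state $v_{i+1,j}$ of its block form the alternating sequence
\[
b_h\to v_{i+1,j_1}\leftarrow v_{i,j_1}\to v_{i+1,j_2}\leftarrow\cdots\leftarrow v_{i,j_N}\to a_{h'} .
\]
Exactly one of any two consecutive links of this sequence is in $M$. So $M$ contains either the whole wire and none of these $N$ ring links, or all these ring links and no link of the wire. If no port of the block has index $i$, then $M$ contains all links $(v_{i,j},v_{i+1,j})$.

Let $P$ be the set of arcs whose wires lie in $M$. Exactly one arc of $P$ leaves $s$, and exactly one enters $t$. At any other vertex $h$, either the idle link is in $M$ and $P$ avoids $h$, or exactly one arc of $P$ enters $h$ and exactly one leaves it. Since $H$ is acyclic, $P$ is an $s$-$t$ path. Conversely, by the same rules every $s$-$t$ path $P$ defines a perfect matching $M_P$ of $Z$ onto $Y$.

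\emph{Cycles inside a block.} Fix $P$ and a constraint. Let $\sigma_i$ be the sign of its port of index $i$ if that port exists and lies on $P$, and let $\sigma_i=0$ otherwise. Put $\tau=\sum_i\sigma_i$, and define a permutation of the block by
\[
\pi(v_{i,j})=v_{i+1,\,(j+\sigma_i)\bmod N}.
\]
The links of $M_P$ inside the block are the pairs $(v,\pi(v))$, except that the pair $(v_{i,j_N},v_{i+1,j_1})$ is missing for each $i$ with $\sigma_i\ne0$. The power $\pi^L$ adds $\tau$ to the second index.

If $\tau=0$, then $\pi$ has $N$ cycles. At most $L$ pairs are missing, so $M_P$ has at least $N-L$ cycles in the block. This proves i). If $\tau\ne0$, then $\tau$ is invertible modulo $N$, because $|\tau|\le L<N$ and $N$ is prime. So $\pi$ is a single cycle. At least one pair is missing, and $M_P$ has no cycle in the block.

\emph{Completing $M_P$ to a cover.} Add the links of all $Q_h$ to $M_P$. Now every state except the $d_h$ has one entering link, and every state except the $a_h$ has one leaving link. The states are thus partitioned into paths, each from some $d_h$ to some $a_{h'}$, and cycles. Every frame state lies on one of the paths, so the cycles lie inside blocks. Concatenate the paths by switch links, beginning with the path that starts at $d_s$, and add $(u,d_s)$. The result is a cover. If $P$ violates no constraint, this cover has no cycle, which proves ii).

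\emph{Reachability.} For every arc $(h,h')$, the state $a_{h'}$ is reachable from $b_h$. Indeed, for a port one passes through the rings $j_1,\dots,j_N$ in turn, and this reaches the whole block as well. So $u$ reaches some $a_{h'}$, then all paths $Q_h$, and then all blocks and all $a_h$. By Lemma \ref{lin}, $\D(\Pi,N)$ is a candidate network. $\hfill\blacksquare$

We will choose $N$ so large that the states outside the blocks are negligible. Suppose that $n=mLN+r'$ and $N\ge(r'+L)/\eta$, where $0<\eta<1$. Using $mL\le n/N$ and $n\ge N$, we get
\begin{equation}\label{large}
r'\le\eta n,\qquad m(N-L)=\frac{n-r'}{L}-mL\ge(1-\eta)\frac nL .
\end{equation}
For fixed $\eta$ and polynomially bounded $r'$, a suitable prime of polynomial magnitude exists by Bertrand's postulate and can be found by trial division.

The source of hardness is the following result. A \emph{Not-Two constraint} on three Boolean literals is violated when exactly two of them are true.

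\begin{lemma}[H{\aa}stad \cite{Hastad}]\label{ntw}
For every fixed $\varepsilon>0$, given a list of Not-Two constraints (repetitions allowed), it is NP-hard to distinguish whether some assignment satisfies all of them or every assignment satisfies at most a fraction $5/8+\varepsilon$ of them.
\end{lemma}

{\bf Proof of Theorem \ref{planar}:} \emph{Part i).} Regard literals as numbers in $\{0,1\}$, and write $\bar\lambda=1-\lambda$. A Not-Two constraint on $\lambda_0,\lambda_1,\lambda_2$ is violated if and only if
\begin{equation}\label{signed}
\bar\lambda_0+\bar\lambda_1-\lambda_2=0 .
\end{equation}
Give it three ports, with indices $0,1,2$ and signs $+1,+1,-1$, and mark them with the literals $\bar\lambda_0,\bar\lambda_1,\lambda_2$, respectively. Let $H$ be a series of stages, one for each variable. A stage consists of two parallel paths, one for each literal of the variable. The path of a literal is made of the ports marked with it, followed by two arcs that are not ports.

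The $s$-$t$ paths correspond to the assignments, a port being on the path when its mark is true. By (\ref{signed}), the path and the assignment violate the same constraints. So for the resulting program $\Pi$ of arity $3$ it is NP-hard to distinguish $\vio(\Pi)=0$ from $\vio(\Pi)\ge3/8-\varepsilon$.

Let $\D=\D(\Pi,N)$ with a prime $N\ge(r+3)/\varepsilon$. In the first case $\opt(\D)=n$, by Lemmas \ref{count} and \ref{network}. In the second case, by Lemma \ref{network} and (\ref{large}), every cover has at least
\begin{equation}\label{many}
\Big(\frac38-\varepsilon\Big)(1-\varepsilon)\frac n3\ge\Big(\frac18-\varepsilon\Big)n
\end{equation}
cycles. Now (\ref{formula}) proves i).

\emph{Part ii).} We first draw $\D(\Pi,N)$ with few crossings. Rename the states of a block by
\[
z_{3j}=v_{2,j},\qquad z_{3j+1}=v_{1,j},\qquad z_{3j+2}=v_{0,j}.
\]
Besides the ring links, the links inside the block are $(v_{0,j},v_{1,j+1})$, $(v_{1,j},v_{2,j+1})$ and $(v_{2,j+1},v_{0,j})$ for $0\le j<N-1$. In the new notation, the links inside the block are exactly those of the forms $(z_{k+1},z_k)$ and $(z_k,z_{k+2})$. So the block is a strip of triangles. Placing the even states on one line and the odd states on a parallel line draws it without crossings and with every state on the outer face.

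Call a link \emph{outer} if it does not lie inside a block. Each block meets six outer links, and the total number $K$ of outer links does not depend on $N$. Put $u$ and the frame states on a horizontal line. Draw the blocks side by side below this line, and lead their outer links, without crossings, to distinct new points of the line. Complete every outer link by a semicircle above the line. Two links then cross at most once, and links with a common end vertex outside the blocks do not cross. After a small perturbation no three links cross at one point. There are at most $K^2$ crossings, all between outer links.

We remove the crossings one at a time. Crossover gadgets for cycle covers are known from work on the permanent \cite{DKLM}; here a triangle suffices. Suppose that $(x,y)$ crosses $(x',y')$. Replace these two links by three new states $\alpha,\beta,\gamma$ and the seven links
\[
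\begin{array}{c}
(\alpha,\gamma),\ (\gamma,\beta),\ (\beta,\alpha),\\[2pt]
(x,\alpha),\ (\beta,y),\ (x',\gamma),\ (\alpha,y').
\end{array}
\]
The four external links can be attached around the triangle in the cyclic order $x,x',y,y'$, namely at $\alpha,\gamma,\beta,\alpha$. Up to reflection this is their order at the crossing, so the crossing disappears and no new one arises. All states stay reachable, since the triangle is strongly connected.

Every cover $M$ of the old network gives a cover of the new one. Take $(\gamma,\beta)$. If $(x,y)\in M$, replace it by $(x,\alpha)$ and $(\beta,y)$; otherwise take $(\beta,\alpha)$. If $(x',y')\in M$, replace it by $(x',\gamma)$ and $(\alpha,y')$; otherwise take $(\alpha,\gamma)$.

Conversely, let $M'$ be a cover of the new network. If $(\beta,y)\in M'$, then $(\beta,\alpha)\notin M'$ and hence $(x,\alpha)\in M'$; in this case add $(x,y)$. If $(\alpha,y')\in M'$, then $(\alpha,\gamma)\notin M'$ and hence $(x',\gamma)\in M'$; in this case add $(x',y')$. Deleting $\alpha,\beta,\gamma$ now leaves a cover of the old network. Neither transformation changes a link inside a block.

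After all replacements we have a planar candidate network $\D'$ with one input link. It has no self-loop. It has no antiparallel links either: two triangles are joined by at most one link, a triangle and a frame state are joined by at most one link, and the only remaining possibility is a pair of links between a block state and a triangle. To exclude this too, if such a pair occurs, subdivide one of its links $(x,y)$ by a triangle as above, omitting $(x',\gamma)$ and $(\alpha,y')$. The two transformations of covers still apply, with $(x',y')$ absent, and at most $K$ such subdivisions are needed.

The network $\D'$ has $n=3mN+r'$ states, where $r'\le r+3K^2+3K$. Choose a prime $N\ge(r+3K^2+3K+3)/\varepsilon$. If $\vio(\Pi)=0$, then $\D'$ has a cover with no cycle inside a block. Each of its cycles contains one of the other $r'$ states, so $\opt(\D')\le n+r'\le(1+\varepsilon)n$. If $\vio(\Pi)\ge3/8-\varepsilon$, then every cover of $\D'$ has at least $(3/8-\varepsilon)m(N-3)$ cycles inside blocks. By (\ref{large}) and (\ref{many}), $\opt(\D')\ge(9/8-\varepsilon)n$. $\hfill\blacksquare$

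Letting $\varepsilon$ tend to zero and recalling Theorem \ref{upper}, we obtain the following.

\begin{corollary}\label{constants}
Unless $P=NP$, no polynomial time algorithm approximates Problem 1 on planar networks within a fixed ratio below $9/8$. Moreover, $9/8\le\rho(2)\le3/2$ and $9/8\le\rho(3)\le4/3$.
\end{corollary}

\begin{remark}
Since $\opt(\D)\ge n$, one might hope for an approximation scheme that removes a small planar separator, solves the pieces exactly and repairs the result. The proof shows why this fails. The matching condition treats the links entering a state separately from those leaving it, so two independent choices can cross at the single state $\alpha$. Planarity therefore does little to limit how distant blocks are coupled.
\end{remark}

\section{Networks Without Short Cycles}
The previous section used rings of length $3$, and a fraction of about $3/8$ of the blocks fell apart. Longer rings accommodate more ports, and then almost all blocks can be made to fall apart.

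\begin{theorem}\label{girth}
For every $0<\varepsilon<1$ there is an integer $g_0$ with the following property. For each fixed $g\ge g_0$, given a candidate network with one input, one input link and no cycle shorter than $g$, it is NP-hard to distinguish
\[
\opt(\D)=n\quad\text{from}\quad\opt(\D)\ge\Big(1+\frac{1-\varepsilon}{g}\Big)n .
\]
\end{theorem}

We need path programs of bounded arity for which it is hard to distinguish $\vio=0$ from $\vio$ close to $1$. When all signs are $+1$, a path satisfies the constraints whose ports it meets, so this is a gap version of the maximum labeled path problem of \cite{CNV}. Inapproximability alone does not suffice for us: in the positive case the path must meet \emph{every} constraint, and each constraint must have a \emph{bounded} number of ports. We therefore prove the statement we need. The proof combines a set system in the style of Lund and Yannakakis \cite{LY} with recursive substitution, an idea used for group Steiner trees in \cite{HK} and for labeled paths in \cite{CNV}.

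A \emph{label cover} instance consists of a bipartite graph with edge set $E$ and a map $f_e:\{1,\dots,R\}\to\{1,\dots,R\}$ for each $e\in E$. A labeling of the vertices by $\{1,\dots,R\}$ satisfies $e$ if $f_e$ sends the label of its left end to the label of its right end.

\begin{lemma}[\cite{ALMSS}, \cite{Raz}]\label{lc}
For every $\delta>0$ there is a constant $R$ such that it is NP-hard to distinguish whether some labeling satisfies all edges or every labeling satisfies at most a fraction $\delta$ of them.
\end{lemma}

\begin{lemma}\label{gap}
For every $0<\eta<1$ there is a constant $L_0$ such that, for path programs of arity $L_0$ with all signs $+1$, it is NP-hard to distinguish $\vio(\Pi)=0$ from $\vio(\Pi)\ge1-\eta$.
\end{lemma}

{\bf Proof:} Put $T=\lceil2/\eta\rceil$ and $\theta=2^{-2T-1}$, and choose an integer $k$ with $(1-\theta)^k\le\eta/2$. Take a label cover instance from Lemma \ref{lc} with $\delta=1/(2T^2)$. Call it positive or negative according to the two cases of that lemma.

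\emph{The base program.} Its set of constraints is $C=E\times\{0,1\}^R$. Its digraph $H$ is a series of stages, one for each vertex of the instance. A stage consists of $R$ parallel paths, one for each label. Each path is made of the following ports and two further arcs.
\begin{itemize}
\item For a left vertex with label $a$: one port of each constraint $(e,\xi)$ such that $e$ meets the vertex and $\xi_{f_e(a)}=0$.
\item For a right vertex with label $b$: one port of each constraint $(e,\xi)$ such that $e$ meets the vertex and $\xi_b=1$.
\end{itemize}
A constraint has at most $2R$ ports. It has at least one, at its left end if $\xi=0$ and at its right end otherwise. The $s$-$t$ paths correspond to the labelings, and they have three properties.

(a) Every $s$-$t$ path has exactly $|C|$ ports. Indeed, each end of each edge contributes $2^{R-1}$ of them.

(b) For a positive instance, some $s$-$t$ path meets every constraint. Indeed, if $f_e(a)=b$, then every $\xi$ has $\xi_{f_e(a)}=0$ or $\xi_b=1$.

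(c) For a negative instance, any nonempty family of at most $T$ $s$-$t$ paths leaves at least $\theta|C|$ constraints unmet. To see this, give each vertex the list of labels that the paths use for it. Call $e$ consistent if the image under $f_e$ of its left list meets its right list. Choosing labels independently and uniformly from the lists satisfies a consistent edge with probability at least $1/T^2$. So at most a fraction $\delta T^2=1/2$ of the edges are consistent. For an inconsistent edge $e$, no path of the family meets $(e,\xi)$ if $\xi$ equals $1$ on the image of the left list and $0$ on the right list. These two sets are disjoint and have at most $2T$ elements in total. Hence this happens for a fraction at least $2^{-2T}$ of all $\xi$, which proves (c).

\emph{Substitution.} Define programs $\Pi_0,\dots,\Pi_k$, where $\Pi_i$ has the set of constraints $C^i$. The program $\Pi_0$ is a single port. To obtain $\Pi_{i+1}$, replace each port of $\Pi_i$ by a new copy of $H$, identifying its ends with $s$ and $t$. If the replaced port belongs to $\omega\in C^i$, then the ports of $c\in C$ in this copy are assigned to $(\omega,c)$. Each constraint of $\Pi_k$ has between $1$ and $L_0=(2R)^k$ ports. As $R$ and $k$ depend only on $\eta$, the program $\Pi_k$ has polynomial size.

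For a positive instance, use the path from (b) in every copy. By induction the resulting path meets every constraint, so $\vio(\Pi_k)=0$.

For a negative instance, let $P_k$ be any $s$-$t$ path of $\Pi_k$. It determines paths $P_i$ of $\Pi_i$ such that $P_{i+1}$ arises from $P_i$ by replacing each port with some $s$-$t$ path of $H$. Draw $c_1,\dots,c_k$ independently and uniformly from $C$. Let $W_i$ be the number of ports of the constraint $(c_1,\dots,c_i)$ on $P_i$, so that $W_0=1$.

Given $c_1,\dots,c_i$, these $W_i$ ports are replaced by $W_i$ fixed paths of $H$, and $W_{i+1}$ is the total number of ports of $c_{i+1}$ on them. In particular, $W_i=0$ implies $W_{i+1}=0$. By (a) and (c),
\[
\begin{array}{ll}
\mathbb{E}[W_{i+1}\mid c_1,\dots,c_i]=W_i,&\\[2pt]
\Pr[W_{i+1}=0\mid c_1,\dots,c_i]\ge\theta&\text{if }1\le W_i\le T .
\end{array}
\]
The first relation says that $(W_i)$ is a nonnegative martingale with mean $1$. By Doob's maximal inequality, it ever exceeds $T$ with probability at most $1/T$. By the second, it stays in $[1,T]$ for all $i\le k$ with probability at most $(1-\theta)^k$. Therefore
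\[
\Pr[W_k>0]\le 1/T+(1-\theta)^k\le\eta .
\]
The left side is the fraction of constraints that $P_k$ meets. Hence $\vio(\Pi_k)\ge1-\eta$. $\hfill\blacksquare$

{\bf Proof of Theorem \ref{girth}:} Apply Lemma \ref{gap} with $\eta=\varepsilon/2$, and put $g_0=\max\{3,L_0\}$. For $g\ge g_0$, a program $\Pi$ of arity $L_0$ is also a program of arity $L=g$. Let $\D=\D(\Pi,N)$ with a prime $N\ge(r+g)/\eta$. By Lemma \ref{network}, $\D$ has no cycle shorter than $g$, and $\opt(\D)=n$ if $\vio(\Pi)=0$. If $\vio(\Pi)\ge1-\eta$, then by Lemma \ref{network} and (\ref{large}) every cover has at least $(1-\eta)^2n/g\ge(1-\varepsilon)n/g$ cycles. The result follows from (\ref{formula}). $\hfill\blacksquare$

Theorems \ref{upper} and \ref{girth} together answer the first question of the introduction asymptotically.

\begin{corollary}\label{threshold}
Unless $P=NP$, $\lim_{g\to\infty}g\,(\rho(g)-1)=1$.
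\end{corollary}

The reductions also have a purely graph-theoretic consequence. A cycle factor of a digraph is a set of vertex-disjoint cycles that contains every vertex.

\begin{corollary}\label{factor}
Fix $0<\varepsilon<1/16$. It is NP-hard to distinguish $n$-vertex digraphs with a Hamiltonian cycle from those in which every cycle factor has at least $(1/8-\varepsilon)n$ cycles. For digraphs with no cycle shorter than $g$, where $g$ is fixed and large enough in terms of $\varepsilon$, the same holds with $(1-\varepsilon)n/g$ in place of $(1/8-\varepsilon)n$.
\end{corollary}

{\bf Proof:} Delete $u$ from the networks in the proofs of Theorem \ref{planar} i) and Theorem \ref{girth}. The stem of Lemma \ref{network} ii) closes to a Hamiltonian cycle through a switch link. Conversely, a cycle factor becomes a cover with one cycle fewer when its link entering $d_s$ is replaced by $(u,d_s)$. So the lower bounds for covers apply to cycle factors. $\hfill\blacksquare$

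\begin{remark}
In a digraph with no cycle shorter than $g$, every cycle factor has at most $n/g$ cycles. Thus, for large $g$ and unless $P=NP$, no polynomial time algorithm can guarantee much more than an arbitrary cycle factor does, even if the digraph is promised to be Hamiltonian.
\end{remark}

\section{Conclusions}
This paper has studied the selection of the fewest candidate links that make a network structurally controllable, when no link is installed in advance. If all cycles other than self-loops have length at least $g$, the ratio $1+1/g$ is attainable, and unless $P=NP$ the coefficient of $1/g$ is asymptotically optimal. Planarity does not lead to an approximation scheme, since fixed ratios below $9/8$ remain NP-hard to attain. The optimal ratio for a fixed $g$ is left open. In particular, we do not know where in $[9/8,3/2]$ the threshold for unrestricted candidate networks lies.

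\end{document}
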